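# Stable Guest Lists: A Ramsey Theorem for Every Round Table but the Table for Six

Claude

*Autonomous unpublished manuscript*

**Abstract.** A host knows $n$ people, who have numerical preferences for each other, and owns a table with $m\ge3$ seats. A guest's utility is the sum of their values for their neighbors. A seating is stable if no two guests both gain by swapping. A prescribed group may have no stable seating, so we let the host choose whom to invite. For round tables, we show that every sufficiently large population contains $m$ people who can be seated stably if and only if $m\neq6$. In particular, there are arbitrarily large populations in which no six people can share a round table stably. For panel (path) tables there is no exceptional size. We also bound how large the population must be. For round tables with an odd number of seats, the answer lies between $2^{\Omega(m)}$ and $2^{m^{O(1)}}$. If preferences take at most $v$ values, for fixed $v\ge2$, it is $2^{\Theta(m)}$ for both kinds of table.

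## 1 Introduction

Your last dinner went badly. However you seated the guests, two of them wanted to trade places. Next time you will take more care over the invitations. You know a great many people, and you know exactly what they think of each other. Surely some of them can fill your table and stay in their seats?

Berriaud, Constantinescu and Wattenhofer [2] study stable seating on cycles and paths for a given group of guests. They find that stability is non-monotonic: one more guest can destroy it or restore it. They also find that group size matters in an irregular way. With binary preferences, six guests can always be seated stably at a round table, while five or seven sometimes cannot.

This suggests changing the guest list, and raises a question of Ramsey type. Let $R_{\rm cyc}(m)$ be the least $n$ such that, among any $n$ people, some $m$ have a stable seating on a cycle. Set it to $\infty$ if there is no such $n$, and define $R_{\rm path}(m)$ likewise. Are these numbers finite, and how fast do they grow?

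Ramsey's theorem provides a large group with very regular preferences, but that group need not be stable. Indeed, one of the regular patterns is an obstruction, and it obstructs exactly one table size.

**Our Contribution.** Table 1 summarizes the results. The main one is that $R_{\rm cyc}(m)$ is finite if and only if $m\ne6$. Thus six, which is always safe under binary preferences, is the only size that can fail for a host with arbitrary preferences and unlimited acquaintances.

| Preferences | Cycle | Path |
|---|---|---|
| Arbitrary real values | infinite for $m=6$ (Thm. 1); finite otherwise (Thm. 2); $2^{m^{\Theta(1)}}$ for odd $m$ (Thms. 7, 8) | always finite (Thm. 6) |
| At most $v$ values, $v\ge2$ fixed | $2^{\Theta(m)}$ (Thm. 9) | $2^{\Theta(m)}$ (Thm. 9) |

*Table 1. The population size needed to guarantee a stable party of exactly $m\ge3$ guests.*

It follows that the largest round-table party guaranteed among $n$ people has size $(\log n)^{\Theta(1)}$. For arbitrary values on even cycles and on paths, our upper bounds come from the hypergraph Ramsey theorem, and we claim only finiteness.

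## 2 Related Work

Hedonic seat arrangement was introduced by Bodlaender et al. [3]. Ceylan, Chen and Roy [4] show that deciding whether a stable arrangement exists is NP-hard on paths and cycles.

The existence guarantees we know of keep the guest list fixed and restrict something else. Berriaud et al. [2] bound the numbers of values and agent classes. They, and later Aziz et al. [1], also limit the distance over which guests may swap. Wilczynski [16] studies restricted ordinal domains. Rodríguez [13] considers best-neighbor and worst-neighbor utilities, including sorted seatings for one-dimensional preferences. Glitzner [11] lets the planner design the table, under a different stability notion.

The closest precedent for choosing the participants is Tan's work on Stable Roommates [15]. There, deleting one agent from each odd cycle of a stable partition restores classical stability, so roughly two thirds of the agents can always stay. In our setting, only logarithmically many may be able to stay.

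Several of our tools are classical. Lemma 3 uses the selection procedure of Erdős and Rado [6] and the Erdős–Szekeres theorem [7]. Theorem 7 follows the random tournament argument of Erdős and Moser [5]. Theorem 8 uses an ordered Ramsey bound of Gishboliner, Jin and Sudakov [10] (see also [9]) and an edge-deletion argument familiar from forbidden matrix patterns [8]. Our seating patterns resemble the extremal traveling salesman tours of Supnick [14] and Kalmanson [12]. We are not aware of earlier work on $R_{\rm cyc}$ or $R_{\rm path}$.

## 3 Preliminaries

Write $[n]=\{1,\dots,n\}$. A *population* is a set of agents in which each agent $i$ has a value $p_i(j)\in\mathbb R$ for every other agent $j$. We write $p_i(S)=\sum_{j\in S}p_i(j)$. A *party* is a subset of at least three agents.

An *arrangement* places a party bijectively on the vertices of a cycle or a path. If $N(i)$ is the set of neighbors of $i$, then $i$ has utility $p_i(N(i))$. By swapping with $j$, agent $i$ *trades* $N(i)\setminus\{j\}$ for $N(j)\setminus\{i\}$. Agent $i$ *envies* $j$ if this strictly raises $i$'s utility. Two agents who envy each other *block*. An arrangement is *stable* if no pair blocks, and a party is *cycle-stable* or *path-stable* if it has a stable arrangement on that table. Every party of three is cycle-stable.

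Breaking ties arbitrarily, give each agent $i$ a strict ranking $\succ_i$ consistent with $p_i$. Most of our arguments use **domination**: $i$ does not envy $j$ if the agents $i$ would lose can be matched bijectively to those $i$ would gain, with each lost agent equal to or ranked above its match.

A population is *circular* if its agents can be placed on a circle so that everyone ranks the others by clockwise distance, nearest first. Subsets of circular populations are circular. The word "clockwise" always refers to this circle, and never to the table.

## 4 No Table for Six

**Theorem 1.** *For every $n\ge6$, there is a population of $n$ agents with positive values in which no party of six is cycle-stable. Hence $R_{\rm cyc}(6)=\infty$.*

*Proof.* Let $p_i(j)=2^n-2^{(j-i)\bmod n}$. This population is circular. Take any six agents and rename them $0,\dots,5$ in clockwise order. A power of two exceeds the sum of any two distinct smaller powers of two. Therefore, if $i$ sits next to $i-1\pmod 6$, then $i$ gains from any swap that removes this neighbor.

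Suppose there is a stable arrangement, and read it in one direction. Call an agent *forward* if its predecessor, itself and its successor are in clockwise order, and *backward* otherwise. If $x,a,b,y$ are consecutive, with $a$ forward and $b$ backward, then their clockwise order is $a,y,b,x$. So $a$ prefers $y$ to $x$, and $b$ prefers $x$ to $y$, and the two block. Hence all agents are of the same kind. Reversing the direction if necessary, all are forward.

Consider the six clockwise distances from an agent to its successor, measured modulo 6. Any two consecutive distances sum to at most 5. The total is therefore at most 15, and being a multiple of 6, it is at most 12. The distances cannot all equal 2, since all six agents must be visited. So one of them equals 1.

After rotating the names, the arrangement is $(5,0,w,x,y,z)$. Since $w$ and $z$ are forward, $w<x$ and $y<z$. This leaves six choices for $(w,x,y,z)$. In $(1,3,2,4)$ and $(1,4,2,3)$ agent $x$ is backward, and in $(2,3,1,4)$ agent $y$ is backward. The remaining arrangements are
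$$(5,0,1,2,3,4),\qquad(5,0,2,4,1,3),\qquad(5,0,3,4,1,2).$$
In the first, 0 and 3 block, as they get rid of 5 and 2 respectively. In the other two, 0 and 4 block, as 0 replaces neighbor 5 by 1 and 4 replaces neighbor 1 by 5. ∎

## 5 Every Other Table

**Theorem 2.** *$R_{\rm cyc}(m)$ is finite for every $m\ge3$ with $m\ne6$.*

The proof has three steps. We first extract a population with regular rankings. Next, we seat such populations using the rankings alone, which works except for circular parties of even size. For those, we turn to the numerical values.

### 5.1 Tidy Populations

Suppose the agents are numbered $1,\dots,q$. Agents with smaller numbers are *earlier*, and those with larger numbers are *later*. The population is *tidy* if two conditions hold. First, all agents $i$ have the same one of the following *shapes*:

- **A:** all later agents $\succ i-1\succ\dots\succ1$.
- **B:** $i-1\succ\dots\succ1\succ$ all later agents.
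- **C:** $1\succ\dots\succ i-1\succ$ all later agents.
- **D:** all later agents $\succ1\succ\dots\succ i-1$.

Second, every pair $i<j$ carries a sign. If the pair is *positive*, $i$ ranks $j$ above all agents later than $j$. If it is *negative*, $i$ ranks $j$ below all of them. A subset of a tidy population, renumbered in order, is tidy with the same shape and signs.

**Lemma 3.** *Let $r=q^4+1$. Every population of at least $8^{r^2}$ agents contains $q$ agents that are tidy under some numbering.*

*Proof.* Choose agents $1,\dots,r$ one at a time from a pool, which is initially the whole population. After choosing $b$, classify each remaining agent $c$ as follows: for every $a<b$, record how each of $a,b,c$ ranks the other two. There are at most $8^{b-1}$ classes, and we keep a largest one as the new pool. Each step, including the removal of $b$, shrinks the pool by a factor of at most $8^r$, so all $r$ choices can be made. For chosen agents $a<b<c$, the three comparisons now depend only on $a$ and $b$.

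By the Erdős–Szekeres theorem, $\succ_r$ is monotone on some $q^2$ of the first $q^4$ agents. Keep these. They all rank their earlier agents in the same monotone way.

Call a pair $a<b$ *high* if $a\succ_b r$, and *low* otherwise. Thus $b$ ranks $a$ above all agents later than $b$ if the pair is high, and below all of them if it is low. Let $a<b<c$. If smaller numbers are ranked higher, then $(b,c)$ being high implies that $(a,c)$ is high. If larger numbers are ranked higher, the same holds for low pairs. So one of the two relations is a partial order.

A partial order on $q^2$ elements has a chain or an antichain of size $q$. This gives $q$ agents whose pairs are all high or all low, so they have one of the four shapes. Finally, declare $a<b$ positive exactly when $b\succ_a r$. ∎

If all pairs have the same sign, the rankings are completely determined, and we speak of *types* $\mathrm A^+,\mathrm A^-,\dots,\mathrm D^-$. Reversing the numbering exchanges the types as follows:
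$$\mathrm A^+\leftrightarrow\mathrm B^+,\qquad \mathrm A^-\leftrightarrow\mathrm C^+,\qquad \mathrm B^-\leftrightarrow\mathrm D^+,\qquad \mathrm C^-\leftrightarrow\mathrm D^-.\tag{1}$$
In type $\mathrm C^+$ all agents share one ranking. Type $\mathrm D^+$ is circular.

### 5.2 Seating by Rankings

The next lemma assumes fewer signs than Theorem 2 needs. This will matter in Section 6.

**Lemma 4.** *A tidy party of $m\ge4$ agents is cycle-stable in each of the following cases.*

1. *The shape is A or B, and all pairs $(i,i+1)$ are positive.*
2. *The shape is C, and all pairs $(i,i+1)$ and $(i,i+2)$ are positive.*
3. *The shape is D, and all pairs are negative.*
4. *The shape is D, $m=2k+1$, and the pairs $(i,i+k)$ and $(i,i+k+1)$ are positive for all $i\in[k]$.*

*Proof.* **Case 1.** Use the order $1,2,\dots,m$. Each *inner* agent $2,\dots,m-1$ sits between its favorite earlier agent and its favorite later agent. After swapping with 1 or $m$, it would again have one earlier and one later neighbor, so it envies neither.

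If inner agents $i<j$ swap, then $i$ gets two later neighbors and $j$ gets two earlier ones. By domination, $j$ does not gain in shape A, and $i$ does not gain in shape B. Finally, 1 does not envy $m$, since it would trade its favorite agent 2 for $m-1$.

**Case 2.** Use the order $1,3,5,\dots,6,4,2$. The neighbors of $i$ have numbers at most $i+2$, and $i$ ranks any agent $x\le i+2$ above all agents with larger numbers. The sorted neighbor pairs of $1,2,\dots,m$ are
$$(2,3),\ (1,4),\ \dots,\ (i-2,i+2),\ \dots,\ (m-3,m),\ (m-2,m-1).$$
If $i<j$ are not adjacent, the pair of $i$ is coordinatewise at most that of $j$. If they are adjacent, the other neighbor of $i$ is smaller than the other neighbor of $j$. Either way, $i$ does not envy $j$.

**Case 3.** Let $k=\lfloor m/2\rfloor$. For $i\in[k]$, call $\ell_i=i$ a *lower* agent and $h_i=m+1-i$ an *upper* agent. Put $\ell_0=\ell_1$ and $h_0=h_1$. For even $m$, put $\ell_{k+1}=\ell_k$ and $h_{k+1}=h_k$. For odd $m$, put $\ell_{k+1}=h_{k+1}=k+1$.

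For $i\in[k]$, seat $\ell_i$ between $h_{i-1}$ and $h_{i+1}$, and seat $h_i$ between $\ell_{i-1}$ and $\ell_{i+1}$. This joins the paths $\ell_1,h_2,\ell_3,\dots$ and $h_1,\ell_2,h_3,\dots$ into one cycle.

Every lower agent ranks $h_0\succeq\dots\succeq h_{k+1}$, and ranks all of these above the other lower agents. Every upper agent ranks $\ell_0\succeq\dots\succeq\ell_{k+1}$. Hence no lower agent envies an upper one. Also, for $i<j$, agent $\ell_i$ does not envy $\ell_j$, and $h_i$ does not envy $h_j$.

For odd $m$, agent $k+1$ sits between $\ell_k$ and $h_k$, and nobody envies it. Indeed, $\ell_i$ ranks $h_{i-1}\succeq h_k$ and, if $i<k$, ranks $h_{i+1}\succ\ell_k$. Likewise, $h_i$ ranks $\ell_{i-1}\succeq\ell_k$ and, if $i<k$, ranks $\ell_{i+1}\succ h_k$.

**Case 4.** Seat each $i$ between $i+k$ and $i+k+1$ modulo $m$. This is one cycle, since $\gcd(k,m)=1$. Call $1,\dots,k$ lower and $k+2,\dots,m$ upper. An upper agent $j$ has neighbors $j-k-1$ and $j-k$. Agent $k+1$ has neighbors 1 and $m$.

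- A lower agent does not envy a later lower agent, by the assumed signs. An upper agent does not envy a later upper agent, by the shape.
- Let $i$ be lower and $j$ upper. If $j\le i+k$, then $i$ would trade later agents for earlier ones, and does not gain. Otherwise $j$ would trade agents in $[k+1]$ for agents in $\{k+1,\dots,j-1\}$, and does not gain.
- A lower agent $i$ does not envy $k+1$, since $i+k+1\succeq_i m$ and, if $i>1$, also $i+k\succ_i1$.
- Agent $k+1$ does not envy an upper agent. It would either get two earlier neighbors or trade 1 for $k$. ∎

### 5.3 Circular Parties of Even Size

**Lemma 5.** *Let $m\ge4$ be even, with $m\ne6$. Every sufficiently large circular population contains a cycle-stable party of size $m$.*

*Proof.* Number the agents clockwise. Suppose a party is seated in clockwise order, and $w$ sits one or two seats after $v$. By swapping with $v$, agent $w$ would change at most one neighbor, namely its favorite in the party. So such pairs never block. This settles $m=4$, and we now assume $m=2k\ge8$.

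For five agents $v,a,b,c,d$ in clockwise order, call $v$ *cautious* in this set if
$$p_v(\{b,c\})\ge p_v(\{a,d\}),$$
and *bold* otherwise. So a cautious agent weakly prefers its two middle options to its best and worst together.

Say that the $t$-th smallest member of a five-element set has *index* $t$. Color each five-element set by the indices of its cautious members. Ramsey's theorem gives a party of size $m$, renumbered $1,\dots,m$, in which all these sets have the same color. Thus each index is always cautious or always bold. Two implications follow.

- *If index 3 is cautious, so is index 2.* Indeed, $p_3(\{5,6\})\ge p_3(\{5,1\})\ge p_3(\{4,2\})$.
- *If index 3 is bold, so is index 4.* Indeed, $p_4(\{5,3\})>p_4(\{6,2\})\ge p_4(\{1,2\})$.

Now take six agents $v,a,b,w,c,d$ in clockwise order. The index of $v$ in $\{v,a,b,c,d\}$ and the index of $w$ in $\{w,a,b,c,d\}$ form one of the pairs $\{1,3\}$, $\{2,4\}$, $\{3,5\}$. Consequently:

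$(*)$ In its respective set, at least one of $v,w$ is cautious if index 3 is cautious, and at least one is bold if index 3 is bold.

**Index 3 is bold.** Seat the party in clockwise order. Pairs at most two seats apart do not block. Any other pair $v,w$ forms a configuration as in $(*)$, with $N(v)=\{a,d\}$ and $N(w)=\{b,c\}$. A bold member of the pair does not envy the other.

**Index 3 is cautious.** Join each $v$ to $v+k-1$ and $v+k+1$ modulo $m$. If $k$ is even, then $\gcd(k-1,m)=1$, and this is a single cycle.

If $k$ is odd, so that $k\ge5$, we get one cycle on the odd agents and one on the even agents. Merge them by replacing the edges $\{k,m-1\}$ and $\{k+1,m\}$ with $\{k,m\}$ and $\{k+1,m-1\}$.

Let $\alpha_v<\beta_v$ be the clockwise distances from $v$ to its neighbors. Then $(\alpha_v,\beta_v)=(k-1,k+1)$, with the following exceptions when $k$ is odd.

| $v$ | $k$ | $k+1$ | $m-1$ | $m$ |
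|---|---|---|---|---|
| $N(v)$ | $\{m,1\}$ | $\{m-1,2\}$ | $\{k-2,k+1\}$ | $\{k-1,k\}$ |
| $(\alpha_v,\beta_v)$ | $(k,k+1)$ | $(k-2,k+1)$ | $(k-1,k+2)$ | $(k-1,k)$ |

Write an arbitrary pair as $v$ and $w=v+t \pmod m$, where $1\le t\le k$, and where $v\le k$ if $t=k$. There are three cases.

*Case $t+\beta_w<m$.* Agent $v$ would trade the agents at distances $\alpha_v,\beta_v$ for those at distances $t+\alpha_w,t+\beta_w$. By the table, domination applies unless $k$ is odd and $(v,w)$ is $(k,k+1)$ or $(m-1,m)$.

In the first exception, $k$ would trade $\{m,1\}$ for $\{m-1,2\}$. It has index 3 among these five agents, so it does not gain. In the second, both agents have index 5 when added to $\{k-2,k-1,k,k+1\}$. If this index is cautious, $m$ does not gain. If it is bold, $m-1$ does not gain.

*Case $t+\beta_w=m$.* The agents are adjacent, and our convention forces $t=\alpha_v$. So $v$ would trade the agent at distance $\beta_v$ for the one at distance $\alpha_v+\alpha_w<m$. For even $k$, the latter distance is $2k-2\ge k+1=\beta_v$. For odd $k$, it is at least $2k-3\ge k+2\ge\beta_v$, where we use $k\ge5$. Hence $v$ does not gain.

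*Case $t+\beta_w>m$.* If $t<k$, then $k$ is odd and $(v,w)=(k,m-1)$. Agent $k$ would trade $\{m,1\}$ for $\{k+1,k-2\}$. Since $k\ge5$, these agents are distinct, and their clockwise order from $k$ is $k+1,m,1,k-2$. Agent $k$ has index 3, so it does not gain.

If $t=k$, then $v$ is not exceptional, because the exceptional choice $v=k$ gives $\beta_w=k$. The neighbors $b,c$ of $v$ are at distances $k-1$ and $k+1$ from $v$. The neighbors $a,d$ of $w$ are at distances $\beta_w-k\in\{1,2\}$ and $k+\alpha_w\in\{2k-2,2k-1\}$ from $v$. As $k\ge4$, the agents $v,a,b,w,c,d$ are distinct and in clockwise order. By $(*)$, one of $v,w$ is cautious, and it does not envy the other. ∎

*Proof of Theorem 2.* Assume $m\ge4$. Apply Lemma 3, and then apply Ramsey's theorem to the signs. In a large enough population, this yields as many agents of a single type as we wish. By (1), we may assume that the type is $\mathrm A^+$, $\mathrm C^+$, $\mathrm D^-$ or $\mathrm D^+$. Cases 1–3 of Lemma 4 cover the first three. Type $\mathrm D^+$ is covered by Case 4 for odd $m$, and by Lemma 5 for even $m\ne6$. ∎

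### 5.4 Paths

On a path, the end seats make it relevant whether values are positive or negative. However, there is no cycle to close, and the exception disappears. The proof is in the appendix.

**Theorem 6.** *$R_{\rm path}(m)$ is finite for every $m\ge3$.*

## 6 How Many Acquaintances Are Needed?

### 6.1 Binary Preferences

Exponentially many people are needed even when all values are 0 or 1.

**Theorem 7.** *Let $t\ge2$ and $n<(16/15)^{(t-1)/8}$. There is a population of $n$ agents with binary values in which no party of at least $4t$ agents is cycle-stable or path-stable.*

*Proof.* For each pair of agents independently, choose one of the two uniformly at random to like the other (value 1). The value in the opposite direction is 0.

Fix a sequence of $4t$ distinct agents, thought of as sitting consecutively, and cut it into $t$ blocks of four. In each block, reveal the preferences between the two middle agents, and mark the one who does not like the other. A marked agent has utility at most 1, and both of its neighbors lie in its own block.

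Two marked agents block if each likes both neighbors of the other. This has probability $1/16$. These events are independent for different pairs of blocks, since they concern different pairs of agents. The probability that some sequence avoids all of its events is therefore at most
$$n^{4t}(15/16)^{t(t-1)/2}<1.$$
So for some outcome, any $4t$ consecutive seats in any arrangement contain a blocking pair. ∎

In this population, every stable party has size $O(\log n)$ when $t$ is chosen minimally. As a by-product, the conjecture of [2] that non-negative two-valued preferences are always stable on a path fails for large $n$.

### 6.2 Arbitrary Values

Applying Ramsey's theorem to triples would give a doubly exponential bound for odd $m$. The weak sign assumptions of Lemma 4 save one exponential.

We use the case $t=2$ of the bound $R_<(P_m^t,K_m)=O_t(m^{t(2t-1)})$ from [10]. It says that, for some absolute constant $c$, every graph on $[q]$ with $q\ge cm^6$ contains an independent set of size $m$, or vertices $x_1<\dots<x_m$ with $x_i$ adjacent to $x_j$ whenever $1\le j-i\le2$.

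**Theorem 8.** *For odd $m$, we have $R_{\rm cyc}(m)\le2^{O(m^{48})}$. Consequently, every population of $n\ge3$ agents has a cycle-stable party of size $\Omega((\log n)^{1/48})$.*

*Proof.* Let $m=2k+1\ge5$. By Lemma 3, a population of size $2^{O(m^{48})}$ contains a tidy population of at least $\max(cm^6,4m^3)$ agents. Let $G$ be the graph of its positive pairs.

An independent set of size $m$ in $G$ has a negative type. By (1), we may take this type to be $\mathrm C^+$, $\mathrm D^+$ or $\mathrm D^-$, and Lemma 4 applies. So assume that $G$ has no such set. For shapes A, B and C, the cited bound then provides a party satisfying Case 1 or Case 2 of Lemma 4.

For shape D, let $s=2m^2$. Keep $q=2ms$ agents and split them into $2m$ intervals of length $s$. By Turán's theorem, they span at least $\frac q2(\frac qm-1)$ edges. At most $\frac q2(s-1)$ of these lie within intervals, so at least $ms^2$ join different intervals. There are fewer than $s$ pairs of intervals. Hence some intervals $L<H$ are joined by more than $ms$ edges.

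On this bipartite graph, perform $m-2$ rounds, alternating between the two sides and ending with $L$. In each round, every vertex on the current side deletes its edge to its largest remaining neighbor, if it has one. A round deletes at most $s$ edges, so some edge $h_1\ell_1$ survives, with $h_1\in H$ and $\ell_1\in L$.

Start a walk with $h_1,\ell_1$, and go through the rounds in reverse. At each step, follow the edge that the current endpoint deleted in that round. The edge we arrived on was still present after that round, so the deleted edge exists and leads to a larger neighbor. We obtain a path
$$h_1,\ell_1,h_2,\ell_2,\dots,\ell_k,h_{k+1}\qquad\text{with}\qquad \ell_1<\dots<\ell_k<h_1<\dots<h_{k+1}.$$
After renumbering, its edges are exactly the positive pairs required by Case 4 of Lemma 4. ∎

### 6.3 Boundedly Many Values

**Theorem 9.** *Let $v\ge2$ and $m\ge3$. Every population of $v^{2v^2m}$ agents using at most $v$ values contains a party of size $m$ that is both cycle-stable and path-stable. For fixed $v$, the required population size is therefore $2^{\Theta(m)}$ on either table.*

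*Proof.* Choose $v^2m$ agents one at a time from a pool. After choosing $i$, classify the remaining agents $j$ by the pair $(p_i(j),p_j(i))$, and keep a largest class. For $u\ge1$, a pool of size at least $v^{2u}$ leaves one of size at least $\lceil(v^{2u}-1)/v^2\rceil=v^{2u-2}$, so the process can be completed.

Some $m$ of the chosen agents kept classes with the same pair $(x,y)$. Each of these values all later ones at $x$ and all earlier ones at $y$. Reversing the numbering if necessary, assume $x\ge y$. Ties can then be broken so that the party has type $\mathrm A^+$. It is cycle-stable by Lemma 4 and path-stable by Lemma 10 in the appendix. The lower bound follows from Theorem 7 with $t=\lfloor m/4\rfloor$. ∎

In particular, Theorem 1 cannot hold with a bounded number of values.

## 7 Conclusions and Future Work

A host who knows enough people can fill any panel table stably, and any round table that does not have six seats. For odd round tables we obtained a singly exponential bound, and for boundedly many values we determined the order of the exponent.

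The main remaining question is whether $R_{\rm cyc}(m)=2^{\Theta(m)}$ for $m\ne6$ under arbitrary values. A first step would be a singly exponential bound for even $m$, where our proof compares sums of values. It would also be interesting to characterize the seating graphs that, like the six-cycle, cannot be filled stably from some arbitrarily large populations.

## A Proofs Omitted From Section 5.4

Call $p_i(j)$ an *earlier value* if $j<i$, and a *later value* if $j>i$. The sign of a real number is $-1$, $0$ or $1$.

**Lemma 10.** *Consider a party of type $\mathrm A^+$ or $\mathrm A^-$ in which all earlier values have the same sign and all later values have the same sign. This party is path-stable.*

*Proof.* In the order $1,\dots,m$, no inner agent envies an earlier inner agent, since it would get two earlier neighbors. For this order, only pairs involving an end remain to be checked. As $p_2(3)\ge p_2(1)$, the following cases are exhaustive.

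*Earlier values are at most 0 and later values are at least 0.* Use the order $1,\dots,m$. Agent $m$ has no positive values and sits next to only its favorite, so it envies nobody. An inner agent $j$ swapping with 1 would get a single earlier neighbor. This is worth at most $p_j(j-1)\le p_j(j-1)+p_j(j+1)$.

*All values are positive or all are negative, and the type is $\mathrm A^+$.* Use the same order, in which everyone sits next to their favorite. If the values are negative, the ends envy nobody. If they are positive, nobody envies an end.

*All values are positive or all are negative, and the type is $\mathrm A^-$.* The agents share one ranking. Add a dummy whom everyone values at 0, so that it is first in every ranking or last in every ranking. Give the dummy the shared ranking too. Suitably numbered, these $m+1\ge4$ agents have type $\mathrm C^+$, so Lemma 4 seats them stably on a cycle. Deleting the dummy leaves a path and changes nobody's gain from any swap. ∎

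*Proof of Theorem 6.* As in the proof of Theorem 2, pass to a large population of a single type. By (1), we may assume that its shape is A or D.

For $s=2,3,4,5$, color each $s$-element set by the signs of all differences $p_u(S)-p_u(T)$. Here $u$ ranges over its members, $S$ and $T$ range over subsets of the other members, and members are identified by their relative order. Four applications of Ramsey's theorem give a party of size $m$ that is monochromatic for each $s$.

In this party, all earlier values have one sign, and so do all later values. Shape A is therefore covered by Lemma 10. The coloring also gives the following property for any arrangement.

$(**)$ Agents $u<w$ do not block if no neighbor of either has a number strictly between $u$ and $w$.

Indeed, let $S=N(w)\setminus\{u\}$ and $T=N(u)\setminus\{w\}$. Then $p_u(S)-p_u(T)$ and $p_w(S)-p_w(T)$ have the same sign, whereas blocking requires opposite signs.

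For shape D, label the seats alternately *lower* and *upper*. For even $m$, let the left end be upper and the right end lower. For odd $m$, let both ends be lower if earlier values are non-negative, and both upper otherwise. Give the lower seats to the earliest agents and the upper seats to the rest, with each group increasing from left to right.

By $(**)$, no two agents of the same group block. Consider a lower agent $\ell$ and an upper agent $h$. If $h$ sits to the left of $\ell$, then the neighbors of $h$ are at most $\ell$ and the neighbors of $\ell$ are at least $h$, so $(**)$ applies again.

If $h$ sits to the right of $\ell$, then $h$ would trade lower agents for upper agents earlier than $h$. In shape D, it ranks all of the former above all of the latter. So $h$ does not gain if it loses as many neighbors as it receives.

If $h$ loses one more neighbor than it receives, then $\ell$ is at the left end. By our labeling, the additional lost value is non-negative. If $h$ receives one more than it loses, then $h$ is at the right end, and the additional received value is negative. In neither case does $h$ gain, so the arrangement is stable. ∎
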